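# Optimal First-Order Complexity with Only Feasible Queries for Convex-Concave Minimax Problems with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth minimax problems on bounded domains, with smooth convex functional constraints on both players, when the objective and the constraints may be evaluated only at feasible points. The objective needs to be convex-concave only on the feasible set. Given a strictly feasible point and bounds on the problem constants, our deterministic method returns a strictly feasible $\varepsilon$-KKT point. Every query is strictly feasible, and no projection onto the feasible set is used. The method needs $O(\varepsilon^{-1})$ gradients of the objective, $O(\varepsilon^{-1/2})$ evaluations of the constraints and their Jacobian, and $O(\varepsilon^{-1})$ proximal steps and products with stored Jacobians. In high dimension, both evaluation counts are optimal among deterministic methods that return a feasible point, even if those methods may query anywhere. The main tool is an identity for monotone operators that lets an accelerated primal-dual method evaluate the objective only along its averaged trajectory.

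## 1. Introduction

First-order methods usually treat functional constraints by relaxing them. They evaluate the objective at infeasible points and satisfy the constraints only in the limit. This is not possible if the objective is undefined outside the feasible set or if an infeasible trial is not permitted. The analysis also fails if the objective loses its convexity there.

We consider
$$
\min_{x}\max_{y}\;F(x,y)+g(x)-h(y)\quad\text{s.t.}\quad c(x)\le0,\quad p(y)\le0, \tag{1.1}
$$
where $g,h$ are convex with compact domains and computable proximal mappings, and the components of $c,p$ are smooth and convex. Let $X=\{x\in\operatorname{dom}g:c(x)\le0\}$ and $Y=\{y\in\operatorname{dom}h:p(y)\le0\}$. We require $F$ to be smooth and convex-concave only on $\Omega=X\times Y$.

Xu and Ying [19] study (1.1) for globally convex-concave $F$. Their augmented Lagrangian method finds an $\varepsilon$-KKT point with $\tilde O(\varepsilon^{-1})$ calls to $(\nabla_xF,J_c)$ and $\tilde O(\varepsilon^{-3/2})$ calls to $(\nabla_yF,J_p)$. They ask whether the latter count can be lowered. We determine the optimal order of both the gradient count and the Jacobian count, and we attain them together without leaving $\Omega$.

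### 1.1. Motivating Applications

#### 1.1.1. Worst-Case Variance

In robust portfolio selection one may take $F(x,y)=x^\top\Sigma(y)x$, where $\Sigma$ is affine and the constraints $p(y)\le0$ ensure $\Sigma(y)\succeq0$. Convexity in $x$ can fail for infeasible $y$, and redefining $F$ there need not help.

For example, let $F(x,y)=yx^2$ on $[-1,1]^2$ and $p(y)=-y$. Every differentiable extension of $F$ from $\Omega$ satisfies
$$
F(1,y)+F(-1,y)-2F(0,y)=2y+o(y).
$$
This is negative for small $y<0$, so no such extension is convex-concave. Results that assume convexity-concavity on the whole domain do not apply.

#### 1.1.2. Games Played on a Live System

Suppose that gradients are measured by deploying a pair of strategies. Risk limits or fairness requirements, such as those in [19], must then hold at every deployment. If the constraints are measured in the same way, even a feasibility test must take place at a point already known to be feasible.

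### 1.2. Related Work

#### 1.2.1. Minimax Problem

With projections, the order $\varepsilon^{-1}$ is attainable [14] and optimal [13, 15]. Anchored methods attain it for the residual of the last iterate [20]. A projected method has feasible iterates, but it solves a functionally constrained subproblem for every gradient.

If $F$ is globally convex-concave and infeasible queries are allowed, one can apply the method of Lu and Mei [11] to the Lagrangian operator. This gives an $\varepsilon$-KKT point with $\tilde O(\varepsilon^{-1})$ calls to each oracle, so the order asked for in [19] is not new by itself. See [3] for related results on variational inequalities.

The closest work is by Wu, Luo and Ouyang [18]. They compute a weak approximate solution of a constrained variational inequality with $O(\varepsilon^{-1})$ operator evaluations and $O(\varepsilon^{-1/2})$ constraint-gradient evaluations. Their method is parameter-free, which ours is not, and it allows constraint violation.

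#### 1.2.2. Minimization Problem with Functional Constraints

Zhang and Lan [21] show that $O(\varepsilon^{-1/2})$ Jacobians suffice for an approximately feasible solution. This is consistent with the lower bound of [15], which counts matrix-vector products. Methods with feasible iterates include the moving balls method [2], level-constrained methods [4] and safe barrier methods [17].

In minimization, Nesterov's acceleration evaluates gradients at averaged points. Mirror-prox sliding [9] instead evaluates the monotone operator at the unaveraged iterates, while feasibility bounds for primal-dual schemes usually concern the averages. This mismatch is the obstacle we remove.

### 1.3. Contributions

Our results hold under Assumptions 1 and 2, which include a known strictly feasible point and known problem constants.

*First*, we give a primal-dual method whose queries are all strictly feasible, although it never projects onto $\Omega$. *Second*, we prove the bounds in the last row below, with no logarithmic factor. *Third*, we adapt the construction of [13] to show that both counts are optimal for deterministic methods in high dimension. For small $\varepsilon$, and under mild relations among the constants, their dependence on the constants is optimal too. The lower bounds require feasibility only of the output. Thus feasible queries cost no more, in order, than a feasible answer.

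| Method | Gradients of $F$ | Jacobians | Output | Feasibility guarantee |
|---|---|---|---|---|
| [19] | $\tilde O(\varepsilon^{-3/2})$ | $\tilde O(\varepsilon^{-3/2})$ | KKT point | output, approximately |
| [11] | $\tilde O(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-1})$ | KKT point | output, approximately |
| [18] | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1/2})$ | weak solution | output, approximately |
| This paper | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1/2})$ | KKT point | output and all queries, exactly |

Several ingredients are borrowed:

- We reuse linearizations as in sliding methods [9, 21], and we tighten the constraints as in [12].
- The multiplier step is the predictor-corrector step of [6].
- Accumulating regularizers to reduce a residual comes from [1, 7, 10].
- Querying at running averages appears, for minimization, in [8].
- Our weighted differences of the operator are a form of the correction term in anchored and fast optimistic methods [5, 16, 20].

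What is new is that this correction can share one averaged sequence with an accelerated treatment of the constraints, and that this sequence stays feasible.

### 1.4. Notations and Definitions

Norms are Euclidean or spectral unless marked, and vector inequalities are componentwise. Put
$$
w=(x,y),\qquad \phi(w)=g(x)+h(y),\qquad W=\operatorname{dom}\phi,
$$
$$
q(w)=(c(x),p(y))\in\mathbb R^k,\qquad G=(\nabla_xF,-\nabla_yF).
$$
Let $J$ be the Jacobian of $q$, and let $D\ge\operatorname{diam}W$. A point $w\in W$ is *strictly feasible* if $q(w)<0$. A *gradient evaluation* returns $G(w)$, and a *constraint evaluation* returns $q(w)$ and $J(w)$.

**Definition 1.1 (feasible $\varepsilon$-KKT point).** This is a point $w\in\Omega$ for which some $\lambda\ge0$ satisfies
$$
D\cdot\operatorname{dist}\big(0,\,G(w)+\partial\phi(w)+J(w)^\top\lambda\big)+\sum_i|\lambda_iq_i(w)|\le\varepsilon. \tag{1.2}
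$$

One may always take $D\ge1$, and then such a point is an $\varepsilon$-KKT point in the sense of [19].

**Definition 1.2 (feasible primal $\varepsilon$-optimal point).** Let $\zeta(x)=\max_{y\in Y}\{F(x,y)-h(y)\}$. A point $x\in X$ is feasible primal $\varepsilon$-optimal if $(\zeta+g)(x)\le\min_X(\zeta+g)+\varepsilon$.

## 2. Technical Assumptions and Proposed Algorithm

**Assumption 1.**

(i) The functions $g,h$ are proper, closed and convex, and $W$ is compact.

(ii) Each $q_i$ is convex and differentiable on $W$. There, $\|J(w)\|\le M$ and $\|J(w)-J(w')\|\le L\|w-w'\|$.

(iii) On $\Omega$, the function $F$ is convex-concave and has an $L_F$-Lipschitz gradient. In particular, $G$ is monotone on $\Omega$.

**Assumption 2 (known Slater point and constants).** The method is given $w^0\in W$ and $\sigma>0$ with $q(w^0)\le-\sigma\mathbf 1$. It is also given $L_F,L,M,D$ and a positive finite number
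$$
\Delta\ge D\max_\Omega\|G\|+\sup_W\phi-\min_W\phi .
$$

### 2.1. Proposed Algorithmic Framework

**Normalization.** Let $\Lambda=10^5\Delta/\sigma$. Replace $w$ by $w/D$, $q$ by $\Lambda q$, and $\lambda$ by $\lambda/\Lambda$. This changes neither $\Delta$ nor the left side of (1.2). We then have
$$
\operatorname{diam}W\le1,\qquad q(w^0)\le-s\mathbf 1,\qquad s=10^5\Delta,
$$
and $M,L_F,L$ become
$$
L_0=\Lambda MD,\qquad L_1=L_FD^2,\qquad L_2=\Lambda LD^2.
$$
We use this normalization in the algorithms and in the statements and proofs of Lemma 3.1 through Theorem 3.7.

Write $z=(w,\lambda)$ and $z^0=(w^0,0)$. Let $Z=W\times\mathbb R^k_+$ and $Z_1=\{z\in Z:\|\lambda\|\le1\}$. Define
$$
\mathcal T(z)=\big(G(w)+J(w)^\top\lambda,\,-q(w)\big),\qquad \bar L=L_1+L_2+2L_0 .
$$
If $w,w'\in\Omega$ and $\|\lambda\|\le1$, then $\|\mathcal T(z)-\mathcal T(z')\|\le\bar L\|z-z'\|$.

A *regularizer of modulus $\mu>0$* is a quadratic $r(z)=r_1(w)+r_2(\lambda)$ with Hessian $\mu I$. Given $r$, we write $\psi(z)=\phi(w)+r(z)$.

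**Three time scales.** Given $\mu$, set $\kappa=\mu/6$. Choose $b$, $a$, $\tau$, in this order, as the largest integer powers of two satisfying
$$
\tau\le a\le b\le1,\qquad b^2L_2\le\kappa/2,\qquad aL_1\le\kappa/2,\qquad \tau L_0\le\kappa. \tag{2.1}
$$
Let $\mathbb T_\delta=\{1,1+\delta,\dots,32\}$. The method takes a proximal step on $\mathbb T_\tau$, evaluates gradients on $\mathbb T_a$, and evaluates constraints on $\mathbb T_b$. Sums over $t$ run through $\mathbb T_\tau$ unless stated otherwise.

The iterates $z_t=(w_t,\lambda_t)$ may be infeasible, and they are not used as query points. Their running averages are defined by
$$
T\bar z_T=z_1+\tau\sum_{1<t\le T}z_t .
$$
For $\delta\in\{a,b\}$ and $t\in\mathbb T_\delta$, define the mean of the last block and a forecast of the next average:
$$
m_t^\delta=\frac{t\bar w_t-(t-\delta)\bar w_{t-\delta}}{\delta},\qquad m_1^\delta=w_1,\qquad f_t^\delta=\frac{t\bar w_t+\delta m_t^\delta}{t+\delta}.
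$$
These points lie in $W$, and for $t>1$,
$$
\bar w_t-f^\delta_{t-\delta}=\frac\delta t\,\big(m_t^\delta-m^\delta_{t-\delta}\big). \tag{2.2}
$$

**The key identity.** A block mean is a weighted difference of two averages. In place of $G$ at the block mean, we use the same weighted difference of $G$ at the two averages. This is justified by the following identity, valid for all vectors $A,A',u,u'$ and scalars $\alpha,\beta$:
$$
\langle\alpha A-\beta A',\alpha u-\beta u'\rangle=(\alpha-\beta)\big(\alpha\langle A,u\rangle-\beta\langle A',u'\rangle\big)+\alpha\beta\langle A-A',u-u'\rangle. \tag{2.3}
$$
In our use, the first term on the right telescopes, and the second is nonnegative by monotonicity.

**Algorithm 1:** $\mathrm{Stage}(z_1,r)$.

Set $\hat\lambda_1=\lambda_1$ and $d_1=0$. For $t=1,1+\tau,\dots,32-\tau$:

1. If $t\in\mathbb T_b$, evaluate the constraints at $f=f_t^b$. Set $\ell(w)=q(f)+J(f)(w-f)$ and $v'=m_t^b$.

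2. If $t\in\mathbb T_a$, evaluate $G$ at $\bar w_t$ and $f_t^a$. If also $t>1$, let $d_t=\frac t\kappa\big(G(\bar w_t)-G(f^a_{t-a})\big)$. Set
$$
v=v_t=m_t^a-d_t,\qquad \xi=\frac{(t+a)G(f_t^a)-tG(\bar w_t)}a .
$$

3. With the current $\ell,v',v,\xi$, compute
$$
\begin{aligned}
\lambda_{t+\tau}&=\arg\min_{\lambda\ge0}\Big\{r_2(\lambda)-\langle\lambda,\ell(w_t)\rangle+\tfrac\kappa{2\tau}\|\lambda-\hat\lambda_t\|^2\Big\},\\
w_{t+\tau}&=\arg\min_w\Big\{\langle\xi,w\rangle+\langle\lambda_{t+\tau},\ell(w)\rangle+\phi(w)+r_1(w)\\
&\qquad\qquad\quad+\tfrac\kappa{2\tau}\|w-w_t\|^2+\tfrac\kappa{2a}\|w-v\|^2+\tfrac\kappa{2b}\|w-v'\|^2\Big\},\\
\hat\lambda_{t+\tau}&=\Big[\hat\lambda_t+\tfrac\tau\kappa\big(\ell(w_{t+\tau})-\nabla r_2(\lambda_{t+\tau})\big)\Big]_+ .
\end{aligned}
$$

Return $\bar z_{32}$.

Line 3 needs one proximal mapping of $\phi$ and at most three products with the stored Jacobian or its transpose. The multiplier updates have closed forms.

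The outer loop uses $C_0=1100$ and
$$
r^\mu(z)=\mu\Big(\tfrac12\|z-z^0\|^2-C_0\langle\mathbf 1,\lambda\rangle\Big).
$$
The linear term has the effect of tightening every constraint by $C_0\mu$.

**Algorithm 2:** Feasible primal-dual method for (1.1).

1. Set $z=z^0$ and $\mu=4\Delta$.
2. While $\mu>\varepsilon/400$: set $z\leftarrow\mathrm{Stage}(z,r^\mu)$, then $\mu\leftarrow7\mu/8$.
3. Set $\mu_*=\mu$ and $r=r^\mu$.
4. While $\mu<\bar L$: set $z\leftarrow\mathrm{Stage}(z,r)$, then $r\leftarrow r+\frac{3\mu}2\|\cdot-z\|^2$, then $\mu\leftarrow4\mu$.
5. Return $z^+=\arg\min_{z'\in Z}\{\langle\mathcal T(z),z'\rangle+\psi(z')\}$.

## 3. Complexity Analysis

For a regularizer $r$ and points $\bar z,z\in Z$, let
$$
\Phi(\bar z;z)=\psi(\bar z)-\psi(z)+\langle\lambda,q(\bar w)\rangle-\langle\bar\lambda,q(w)\rangle .
$$
When $\bar w\in\Omega$, also let
$$
\Gamma(\bar z;z)=\langle G(\bar w),\bar w-w\rangle+\Phi(\bar z;z),\qquad \operatorname{gap}_r(\bar z)=\sup_{z\in Z_1}\Gamma(\bar z;z).
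$$
The function $\Gamma(\bar z;\cdot)$ is $\mu$-strongly concave and vanishes at $\bar z$.

Let $\bar z\in Z$ and $0<R\le\frac12$. We call $(\bar z,r,R)$ *admissible* if
$$
\bar w\in\Omega,\qquad \|\bar\lambda\|\le\tfrac12,\qquad \operatorname{gap}_r(\bar z)\le\mu R^2, \tag{3.1}
$$
$$
\|\nabla r_1(\bar w)\|\le\tfrac s{16},\qquad -\tfrac s{16}\mathbf 1\le\nabla r_2(\bar\lambda)\le-C_0\mu R\,\mathbf 1. \tag{3.2}
$$

### 3.1. Preliminary Lemmas

The proofs of these lemmas are in Appendices A and B. The first two describe the regularized problem.

**Lemma 3.1.** Let $z\in Z$ with $w\in\Omega$. Let $\eta=(\eta_w,\eta_\lambda)$ satisfy $\|\eta_w\|\le s/8$ and $\|\eta_\lambda\|_\infty\le s/8$. If
$$
\langle\mathcal T(z)+\eta,z^0-z\rangle+\phi(w^0)-\phi(w)\ge0,
$$
then $\|\lambda\|_1\le2/7$.

**Lemma 3.2.** Let $(\bar z,r,R)$ be admissible. Then the following hold.

(a) $q(\bar w)\le-(C_0-2)\mu R\,\mathbf 1$.

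(b) $\Gamma(\bar z;z)+\frac\mu4\|z-\bar z\|^2\le2\mu R^2$ for all $z\in Z_1$.

(c) There is a point $z^*$ that minimizes $\langle\mathcal T(z^*),\cdot\rangle+\psi$ over $Z$ and satisfies
$$
\|z^*-\bar z\|\le\sqrt2R,\qquad\|\lambda^*\|\le\tfrac27,\qquad q(w^*)\le\nabla r_2(\lambda^*)\le-(C_0-2)\mu R\,\mathbf 1 .
$$
Moreover, for all $z\in Z$,
$$
\Xi(z):=\langle G(w^*),w-w^*\rangle+\Phi(z;z^*)\ge\tfrac\mu2\|z-z^*\|^2. \tag{3.3}
$$

The next three lemmas treat the three time scales. Let $\hat z_t=(w_t,\hat\lambda_t)$. With the data $\xi,v,v',\ell$ used to compute $z_t$, write $\ell_t=\ell$ and
$$
\begin{aligned}
P_t(z)&=\big\langle\xi+\tfrac\kappa a(w_t-v),\,w_t-w\big\rangle,\\
Q_t(z)&=\psi(z_t)-\psi(z)+\langle\lambda,\ell_t(w_t)\rangle-\langle\lambda_t,\ell_t(w)\rangle+\tfrac\kappa b\langle w_t-v',w_t-w\rangle .
\end{aligned}
$$

**Lemma 3.3 (proximal steps).** If the iterates are defined up to time $T$, then for all $z\in Z$,
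$$
\tau\sum_{1<t\le T}\big(P_t(z)+Q_t(z)\big)\le\tfrac\kappa2\|z_1-z\|^2-\tfrac\kappa2\|\hat z_T-z\|^2 .
$$

**Lemma 3.4 (gradient blocks).** Let $T\in\mathbb T_a$, and suppose $\bar w_t,f_t^a\in\Omega$ for all $t\in\mathbb T_a$ with $t\le T$. Define $d_T,v_T$ as in Line 2 of Algorithm 1, also when $T=32$. Then for all $z\in Z$,
$$
\begin{aligned}
\tau\sum_{1<t\le T}P_t(z)\ge{}&T\langle G(\bar w_T),\bar w_T-w\rangle-\langle G(w_1),w_1-w\rangle\\
&+\tfrac\kappa2\big(\|v_T-w\|^2+\|d_T\|^2-\|w_1-w\|^2\big).
\end{aligned}
$$

For any $T$, let $\Sigma_T$ be the sum of $\|m_t^b-m^b_{t-b}\|^2$ over $t\in\mathbb T_b$ with $1<t\le T$.

**Lemma 3.5 (constraint blocks).** Let $(z_t)$ be any sequence in $Z$, with $\ell$ and $v'$ formed from it as in Line 1 of Algorithm 1. For $T\in\mathbb T_b$ and $z\in Z_1$,
$$
Tq(\bar w_T)\le q(w_1)+\tau\sum_{1<t\le T}\ell_t(w_t)+\tfrac\kappa4\Sigma_T\mathbf 1, \tag{3.4}
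$$
$$
\tau\sum_{1<t\le T}Q_t(z)\ge T\Phi(\bar z_T;z)-\Phi(z_1;z)-\tfrac\kappa2\|w_1-w\|^2+\tfrac\kappa4\Sigma_T. \tag{3.5}
$$

### 3.2. Iteration Complexity

The central step is to show that one stage never exhausts the slack of its starting point. Since $G$ is available only on $\Omega$, we must prove that a point is feasible before using any property of $G$ at that point.

**Theorem 3.6 (each outer iteration).** Suppose that Assumptions 1 and 2 hold and that $(z_1,r,R)$ is admissible. Then every query of Algorithm 1 is strictly feasible. The output satisfies $q(\bar w_{32})<0$ and
$$
\operatorname{gap}_r(\bar z_{32})\le\frac{\mu R^2}{16},\qquad\|\bar\lambda_{32}\|\le\frac12,\qquad\|\bar z_{32}-z_1\|\le2R .
$$

*Proof.* Take $z^*$ from Lemma 3.2 and write $G^*=G(w^*)$.

Call $T\in\mathbb T_a$ *good* if the points $\bar w_t,f_t^a$ for $t\in\mathbb T_a$, and $f_t^b$ for $t\in\mathbb T_b$, are strictly feasible for all $t\le T$. At $t=1$ these points all equal $w_1$, so $T=1$ is good by Lemma 3.2(a).

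Suppose $T<32$ is good. Then the iterates are defined up to $T^+=T+a$. We show that $T^+$ is good.

*Step 1: an energy inequality.* For $S\in\mathbb T_a$ with $S\le T^+$, put
$$
\Pi_S=\tau\sum_{1<t\le S}\big(P_t(z^*)-\langle G^*,w_t-w^*\rangle\big)+\langle G(w_1)-G^*,w_1-w^*\rangle+\tfrac\kappa2\|w_1-w^*\|^2 .
$$
Let $S'$ be the first point of $\mathbb T_b$ with $S'\ge S$. For the analysis only, continue the sequence after time $S$ by setting $z_t=z^*$ for $S<t\le S'$. These extra terms have $Q_t(z^*)=0$. The resulting average $\tilde z$ at time $S'$ satisfies $S'(\tilde z-z^*)=S(\bar z_S-z^*)$. By (3.5),
$$
\tau\sum_{1<t\le S}\big(Q_t(z^*)+\langle G^*,w_t-w^*\rangle\big)\ge S'\,\Xi(\tilde z)-\Xi(z_1)-\tfrac\kappa2\|w_1-w^*\|^2+\tfrac\kappa4\Sigma_S .
$$
Since $S'\le2S$ and $S\ge1$, inequality (3.3) gives $S'\,\Xi(\tilde z)\ge\frac\mu4\|\bar z_S-z^*\|^2$. Also,
$$
\Xi(z_1)+\langle G(w_1)-G^*,w_1-w^*\rangle=\Gamma(z_1;z^*).
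$$
Combining these facts with Lemma 3.3, Lemma 3.2(b) and $\mu=6\kappa$, we obtain
$$
\begin{aligned}
&\tfrac\kappa2\|\hat\lambda_S-\lambda^*\|^2+\tfrac{3\kappa}2\|\bar z_S-z^*\|^2+\tfrac\kappa4\Sigma_S+\Pi_S\\
&\qquad\le\Gamma(z_1;z^*)+\tfrac{3\kappa}2\|z_1-z^*\|^2\le12\kappa R^2 .
\end{aligned}\tag{3.6}
$$

*Step 2: bounds one block ahead.* For $S\le T$, Lemma 3.4 and monotonicity between $\bar w_S$ and $w^*$ give
$$
\Pi_S\ge\tfrac\kappa2\big(\|v_S-w^*\|^2+\|d_S\|^2\big)\ge\tfrac\kappa4\|m_S^a-w^*\|^2. \tag{3.7}
$$
By (3.6), it follows that $\|m_T^a-w^*\|\le7R$ and $\|\bar w_T-w^*\|\le3R$.

The vector $\xi$ formed at time $T$ equals $G(\bar w_T)+\frac{T+a}a\big(G(f_T^a)-G(\bar w_T)\big)$. Therefore
$$
a\|\xi-G^*\|\le aL_1\big(\|\bar w_T-w^*\|+\|m_T^a-\bar w_T\|\big)\le13aL_1R\le7\kappa R .
$$
Let $m=m^a_{T^+}$. By Jensen's inequality,
$$
\begin{aligned}
\Pi_{T^+}-\Pi_T&\ge\langle a(\xi-G^*)+\kappa(m-v_T),\,m-w^*\rangle\\
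&\ge-7\kappa R\|m-w^*\|+\tfrac\kappa2\big(\|m-w^*\|^2-\|v_T-w^*\|^2\big).
\end{aligned}
$$
With (3.7), this gives $\Pi_{T^+}\ge\frac\kappa4\|m-w^*\|^2-49\kappa R^2$. Substitute this bound and (3.7) into (3.6). For every $S\in\mathbb T_a$ with $S\le T^+$,
$$
\|\hat\lambda_S-\lambda^*\|\le12R,\quad\|\bar z_S-z^*\|\le7R,\quad\|m_S^a-w^*\|\le16R,\quad\Sigma_S\le244R^2. \tag{3.8}
$$
No value of $G$ at a point of time $T^+$ was used.

*Step 3: feasibility.* We have $\nabla r_2(\lambda_t)=\nabla r_2(\lambda^*)+\mu(\lambda_t-\lambda^*)$ and $\nabla r_2(\lambda^*)\le0$. Hence the update of $\hat\lambda$ implies
$$
\tau\ell_t(w_t)\le\kappa(\hat\lambda_t-\hat\lambda_{t-\tau})+\tau\mu(\lambda_t-\lambda^*).
$$
Let $S_1\le S_2\le T^+$ be in $\mathbb T_a$. Summing and using (3.8),
$$
\begin{aligned}
\tau\sum_{S_1<t\le S_2}\ell_t(w_t)&\le\kappa(\hat\l_{S_2}-\hat\lambda_{S_1})+\mu S_2(\bar\lambda_{S_2}-\lambda^*)-\mu S_1(\bar\lambda_{S_1}-\lambda^*)\\
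&\le(4+448)\mu R\,\mathbf 1 .
\end{aligned}\tag{3.9}
$$

Each point that must be checked at time $T^+$ has the form
$$
u=\frac1H\Big(T^+\bar w_{T^+}+\tau\sum_{T^+-\delta<t\le T^+}w_t\Big),\qquad H=T^++\delta .
$$
Here $\delta\in\{0,a,b\}$, and $\delta=b$ occurs only if $T^+\in\mathbb T_b$.

Let $T_0$ be the last point of $\mathbb T_b$ before $T^+$, and let $\ell$ be the linearization at $f=f^b_{T_0}$. It is in use throughout $(T_0,T^+]$, and $\delta\le T^+-T_0\le b$. Since $\ell$ is affine,
$$
H\ell(u)=T_0\,\ell(\bar w_{T_0})+\tau\sum_{T_0<t\le T^+}\ell(w_t)+\tau\sum_{T^+-\delta<t\le T^+}\ell(w_t).
$$
Bound the first term using $\ell\le q$ and (3.4). Then apply (3.9) on $(1,T^+]$ and on $(T^+-\delta,T^+]$. This gives
$$
H\ell(u)\le q(w_1)+\big(904\mu R+61\kappa R^2\big)\mathbf 1. \tag{3.10}
$$

It remains to bound the linearization error. By (3.8), all block means so far lie within $23R$ of $\bar w_{T_0}$. Hence
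$$
\|u-\bar w_{T_0}\|\le\frac{46bR}H,\qquad\|f-\bar w_{T_0}\|\le\frac{23bR}{T_0+b}\le\frac{46bR}H .
$$
By (2.1) and $H\ge1$,
$$
H\|q(u)-\ell(u)\|\le\tfrac12HL_2\|u-f\|^2\le2116\,\kappa R^2 .
$$
Now use (3.10), Lemma 3.2(a) and $\kappa R^2\le\mu R/12$:
$$
Hq(u)\le(-1098+904+182)\mu R\,\mathbf 1<0 .
$$
So $T^+$ is good. By induction, $T=32$ is good.

*Step 4: contraction.* Lemmas 3.3–3.5 all apply at $T=32$. Together with Lemma 3.2(b), they give, for every $z\in Z_1$,
$$
32\,\Gamma(\bar z_{32};z)\le\Gamma(z_1;z)+\tfrac{3\kappa}2\|z_1-z\|^2\le2\mu R^2 .
$$
This is the gap bound. By monotonicity, $\Xi(\bar z_{32})\le\Gamma(\bar z_{32};z^*)$, so (3.3) yields $\|\bar z_{32}-z^*\|\le R/\sqrt8$. The other two bounds follow from Lemma 3.2(c) and $R\le\frac12$. ∎

**Theorem 3.7 (outer iterations).** Suppose that Assumptions 1 and 2 hold and that $0<\varepsilon\le\Delta$. Then every query of Algorithm 2 is strictly feasible. Its output $z^+$ satisfies $q(w^+)<0$ and (1.2).

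*Proof.* We first show that every stage starts from an admissible triple.

*First loop.* Take $R=\frac12$. For $\mu\le4\Delta$ and any $z\in Z$ with $\|\lambda\|\le\frac12$, the regularizer $r^\mu$ satisfies
$$
\|\nabla r_1(w)\|\le\mu,\qquad -C_0\mu\mathbf 1\le\nabla r_2(\lambda)\le-(C_0-\tfrac12)\mu\mathbf 1. \tag{3.11}
$$
Since $C_0\mu\le4400\Delta\le s/16$, condition (3.2) holds. Initially,
$$
\Gamma(z^0;z)\le\Delta+\langle\lambda,q(w^0)+C_0\mu\mathbf 1\rangle\le\Delta=\mu R^2,
$$
so (3.1) holds too.

Let $\bar z$ be the output of a stage in this loop. By Theorem 3.6,
$$
\frac\mu{64}\ge\Gamma(\bar z;z^0)\ge-\Delta+(s-C_0\mu)\|\bar\lambda\|_1 .
$$
This implies $C_0\|\bar\lambda\|_1\le\frac12$, so $r^\mu(\bar z)\ge-\mu/2$. Also $r^\mu\le\mu$ on $Z_1$. Replacing $\mu$ by $7\mu/8$ adds $\frac18(r^\mu(z)-r^\mu(\bar z))$ to $\Gamma(\bar z;z)$. The new gap is therefore at most
$$
\frac\mu{64}+\frac{3\mu}{16}\le\frac14\cdot\frac{7\mu}8 ,
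$$
and admissibility is preserved.

*Second loop.* After $j$ passes the modulus is $\mu_j=4^j\mu_*$. Take $R_j=8^{-j}/2$, so that $\mu_{j+1}R_{j+1}^2=\mu_jR_j^2/16$. Adding a convex quadratic centered at the current point does not increase the gap of that point. Hence Theorem 3.6 preserves (3.1).

The added quadratic also has zero gradient at the current point. Thus $\nabla r$ at the current point changes by at most $2\mu_jR_j=2^{-j}\mu_*$ in norm during pass $j=0,1,\dots$. The total change is at most $2\mu_*$. By (3.11), throughout the loop,
$$
\|\nabla r_1(w)\|\le3\mu_*,\qquad-(C_0+2)\mu_*\mathbf 1\le\nabla r_2(\lambda)\le-(C_0-3)\mu_*\mathbf 1. \tag{3.12}
$$
Since $\mu_jR_j\le\mu_*/2$, this implies (3.2).

*Last step.* The triple $(z,r,R)$ at Line 5 is admissible, so $w$ is strictly feasible by Lemma 3.2(a). We also have $\mu\ge\bar L$ and $\mu R\le\mu_*/2$. Let $z^*$ be as in Lemma 3.2(c). Strong convexity of $\psi$ gives
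$$
\|z^+-z^*\|\le\mu^{-1}\|\mathcal T(z)-\mathcal T(z^*)\|\le2R .
$$
Therefore $\|z^+-z\|\le4R$, and $q(w^+)\le q(w^*)+2L_0R\,\mathbf 1<0$.

Put $\eta=\mathcal T(z)-\mathcal T(z^+)+\nabla r(z^+)$. Then $\|\eta-\nabla r(z)\|\le8\mu R\le4\mu_*$. By (3.12),
$$
\|\eta_w\|\le7\mu_*,\qquad\|\eta_\lambda\|_\infty\le1106\mu_* .
$$
The optimality conditions of Line 5 read
$$
-\eta_w\in G(w^+)+\partial\phi(w^+)+J(w^+)^\top\lambda^+,\qquad q(w^+)\le\eta_\lambda,
$$
with $q_i(w^+)=(\eta_\lambda)_i$ whenever $\lambda_i^+>0$. They imply the hypothesis of Lemma 3.1, so $\|\lambda^+\|_1\le2/7$. The left side of (1.2) is thus at most $7\mu_*+316\mu_*\le\varepsilon$. ∎

We now return to the original scaling.

**Theorem 3.8 (total complexity).** Suppose that Assumptions 1 and 2 hold and that $0<\varepsilon\le\Delta$. Let
$$
K_F=\frac{L_FD^2}\varepsilon,\qquad K_q=\sqrt{\frac{\Delta LD^2}{\sigma\varepsilon}},\qquad K_J=\frac{\Delta MD}{\sigma\varepsilon},
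$$
and let $K_0=\log(2+\Delta/\varepsilon+K_F+K_q+K_J)$. Algorithm 2 queries only strictly feasible points and returns a strictly feasible $\varepsilon$-KKT point. Up to absolute constants, it uses

- $K_q+K_0$ constraint evaluations;
- $K_F+K_q+K_0$ gradient evaluations;
- $K_J+K_F+K_q+K_0$ proximal mappings of $g,h$ and products with stored Jacobians.

The returned pair has duality gap at most $\varepsilon$ on $X\times Y$. In particular, its $x$-part is feasible primal $\varepsilon$-optimal.

*Proof.* Feasibility and (1.2) are given by Theorem 3.7. By (2.1), the three counts for a stage of modulus $\mu$ are of orders
$$
\frac1b=O\Big(1+\sqrt{\frac{L_2}\mu}\Big),\qquad\frac1a=O\Big(\frac1b+\frac{L_1}\mu\Big),\qquad\frac1\tau=O\Big(\frac1a+\frac{L_0}\mu\Big).
$$
In each loop the moduli form a geometric sequence bounded below by $\mu_*\ge7\varepsilon/3200$. There are $O(K_0)$ stages. Summing gives the three bounds.

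Let $(w,\lambda)$ be the output, and let $\nu$ be the vector attaining the distance in (1.2). For any $w'\in\Omega$, convexity-concavity of $F$ and convexity of $\phi$ and $q$ give
$$
\begin{aligned}
F(x,y')-F(x',y)+\phi(w)-\phi(w')&\le\langle G(w),w-w'\rangle+\phi(w)-\phi(w')\\
&\le\langle\nu,w-w'\rangle+\langle\lambda,q(w')-q(w)\rangle\le\varepsilon .
\end{aligned}
$$
The supremum of the left side over $w'\in\Omega$ is the duality gap. The last claim follows by weak duality. ∎

*Remark.* Apart from the duality gap, the proofs use only that $G$ is monotone and Lipschitz on $\Omega$. They do not use the product structure of $\Omega$. The feasibility and KKT guarantees therefore hold, with the same counts, for monotone variational inequalities with jointly convex constraints under the corresponding assumptions.

### 3.3. Lower Complexity Bounds

The next lemma is a standard construction from [13, 15]. Appendix C gives a short proof.

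**Lemma 3.9.** Let $N\ge1$, and let $\beta\in\mathbb R^{2N+2}$ have norm $1/(2\sqrt{N+1})$. Consider a deterministic method that makes at most $N$ queries $(x,y)\mapsto(Ax,A^\top y)$ to a square matrix $A$ and outputs $\hat x$. There is an $A$ with $\|A\|\le1$ for which $Ax=\beta$ has a solution of norm one, but
$$
\|A\hat x-\beta\|\ge\frac1{2(N+1)} .
$$

**Theorem 3.10.** Fix positive constants with $L_FD^2\le\Delta$, $LD\le M$ and $8\sigma\le MD$, and let $\varepsilon$ be sufficiently small. Consider a deterministic method that returns a feasible primal $\varepsilon$-optimal point on all instances, of all dimensions, satisfying Assumptions 1 and 2 with these constants. The method may query infeasible points. Then, for an absolute constant $c_0>0$:

(i) on some instance it uses at least $c_0K_F$ gradient evaluations;

(ii) on some instance it uses at least $c_0K_q$ constraint evaluations.

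In both instances, $F$ is globally smooth and convex-concave.

*Proof.* Put $\rho=D/4$, and let $g,h$ be the indicators of the domains below. Unused constraints are the constant $-\sigma$. We apply Lemma 3.9 to the relevant part of the output divided by $\rho$.

(i) Let $\|x\|\le\rho$, $\|y\|\le\rho$ and $F(x,y)=L_F\langle y,Ax-\rho\beta\rangle$. Then $\|G\|\le L_FD$ on $W$, so the assumptions hold. We have $\zeta(x)=L_F\rho\|Ax-\rho\beta\|$, whose minimum over $X$ is zero.

One gradient evaluation is one query to $A$. After $N$ evaluations, the error can therefore be kept at least $L_FD^2/(32(N+1))$. This proves (i).

(ii) Let $\operatorname{dom}h=\{0\}$, and let $x=(x',\theta)$ with $\|x'\|\le\rho$ and $0\le\theta\le2\rho$. Take
$$
F=\frac{\Delta\theta}D,\qquad c(x)=\frac L2\|Ax'-\rho\beta\|^2-\frac{\sigma\theta}\rho .
$$
The gradient of $c$ is $L$-Lipschitz, and its norm on the domain is at most $2L\rho+\sigma/\rho\le M$. The optimal value is zero.

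Let $N$ be the largest integer for which
$$
\frac{\Delta LD^2}{512\,\sigma(N+1)^2}>\varepsilon. \tag{3.13}
$$
For small $\varepsilon$ we have $c(0,2\rho)=L\rho^2/(8(N+1))-2\sigma\le-\sigma$, so Assumption 2 holds.

A constraint evaluation can be simulated by two queries to $A$. Suppose the method always uses at most $N/2$ constraint evaluations. On the instance from Lemma 3.9, any feasible output has
$$
\theta\ge\frac{L\rho^3}{8\sigma(N+1)^2}.
$$
Its objective value is then at least the left side of (3.13), a contradiction. ∎

For fixed positive constants and small $\varepsilon$, we have $K_0\le K_q\le K_F$. The first two counts in Theorem 3.8 then match Theorem 3.10 up to absolute constants.

## 4. Concluding Remarks

Under Assumptions 1 and 2, problem (1.1) can be solved to a feasible $\varepsilon$-KKT point with $O(\varepsilon^{-1})$ gradients and $O(\varepsilon^{-1/2})$ constraint evaluations, all at strictly feasible points. Neither order can be improved by a deterministic method in high dimension, even with infeasible queries and a globally convex-concave objective.

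The result has limitations. The method needs the problem constants, and its absolute constants are large. It does not exploit strong concavity, so we do not claim that the gradient count is optimal on that subclass. We also do not claim that the number of Jacobian products is optimal, and the lower bounds do not cover randomized methods.

## Appendix A. The Regularized Problem

### A.1. Proof of Lemma 3.1

Convexity gives $q(w)+J(w)(w^0-w)\le q(w^0)\le-s\mathbf 1$. Hence
$$
\langle\mathcal T(z),z^0-z\rangle+\phi(w^0)-\phi(w)\le\Delta-s\|\lambda\|_1 .
$$
Also $\langle\eta,z^0-z\rangle\le\frac s8(1+\|\lambda\|_1)$. The hypothesis now gives $\frac78s\|\lambda\|_1\le\Delta+\frac s8\le\frac s4$. ∎

### A.2. Proof of Lemma 3.2

(a) Let $e_i$ be a coordinate vector. The point $(\bar w,\bar\lambda+Re_i)$ lies in $Z_1$, so
$$
R\big(q_i(\bar w)-\partial_ir_2(\bar\lambda)\big)-\tfrac\mu2R^2\le\mu R^2 .
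$$
The claim follows from (3.2).

(b) Strong concavity and $\Gamma(\bar z;\bar z)=0$ give
$$
\mu R^2\ge\Gamma\big(\bar z;\tfrac{z+\bar z}2\big)\ge\tfrac12\Gamma(\bar z;z)+\tfrac\mu8\|z-\bar z\|^2 .
$$

(c) The set $\mathcal K=\{z\in Z_1:w\in\Omega\}$ is compact and convex. The map
$$
z\mapsto\arg\min_{z'\in\mathcal K}\{\langle\mathcal T(z),z'\rangle+\psi(z')\}
$$
is continuous on $\mathcal K$ because $\psi$ is strongly convex. By Brouwer's theorem it has a fixed point $z^*$. Convexity of $q$ and strong convexity of $\psi$ give, for $z\in\mathcal K$,
$$
\Xi(z)\ge\langle\mathcal T(z^*),z-z^*\rangle+\psi(z)-\psi(z^*)\ge\tfrac\mu2\|z-z^*\|^2. \tag{A.1}
$$
By monotonicity, $\Xi(\bar z)\le\Gamma(\bar z;z^*)\le\mu R^2$. Thus $\|z^*-\bar z\|\le\sqrt2R$, and (3.2) implies
$$
\|\nabla r(z^*)-\nabla r(\bar z)\|\le2\mu R\le s/16 .
$$

Since $z^0\in\mathcal K$, Lemma 3.1 applies to $z^*$ with $\eta=\nabla r(z^*)$. It gives $\|\lambda^*\|\le2/7$, so the restriction $\|\lambda\|\le1$ is inactive. Optimality in $\lambda$ and (3.2) then yield
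$$
q(w^*)\le\nabla r_2(\lambda^*)\le-(C_0-2)\mu R\,\mathbf 1<0 .
$$
Hence $\mathcal K$ contains a neighborhood of $z^*$ in $Z$. By convexity, $z^*$ is a minimizer over all of $Z$, and (A.1) holds on $Z$. ∎

## Appendix B. The Three Time Scales

### B.1. Proof of Lemma 3.3

Consider the step from $t$ to $t^+=t+\tau$. Put
$$
\pi=\ell(w_{t^+})-\nabla r_2(\lambda_{t^+}),\qquad\pi'=\ell(w_t)-\nabla r_2(\lambda_{t^+}).
$$
Then $\hat\lambda_{t^+}=[\hat\lambda_t+\frac\tau\kappa\pi]_+$ and $\lambda_{t^+}=[\hat\lambda_t+\frac\tau\kappa\pi']_+$. The projection inequalities give
$$
\begin{aligned}
\tau\langle\pi,\lambda-\hat\lambda_{t^+}\rangle&\le\tfrac\kappa2\big(\|\hat\lambda_t-\lambda\|^2-\|\hat\lambda_{t^+}-\lambda\|^2-\|\hat\lambda_{t^+}-\hat\lambda_t\|^2\big),\\
\tau\langle\pi',\hat\lambda_{t^+}-\lambda_{t^+}\rangle&\le\tfrac\kappa2\big(\|\hat\lambda_{t^+}-\hat\lambda_t\|^2-\|\hat\lambda_{t^+}-\lambda_{t^+}\|^2\big).
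\end{aligned}
$$
By (2.1), $\tau\|\pi-\pi'\|\le\kappa\|w_{t^+}-w_t\|$. Add the two inequalities, then use Young's inequality and convexity of $r_2$:
$$
\begin{aligned}
&\tau\big(\langle\ell(w_{t^+}),\lambda-\lambda_{t^+}\rangle+r_2(\lambda_{t^+})-r_2(\lambda)\big)\\
&\qquad\le\tfrac\kappa2\big(\|\hat\lambda_t-\lambda\|^2-\|\hat\lambda_{t^+}-\lambda\|^2+\|w_{t^+}-w_t\|^2\big).
\end{aligned}
$$
Optimality of $w_{t^+}$ gives
$$
\begin{aligned}
&\tau\Big(P_{t^+}(z)+\langle\lambda_{t^+},\ell(w_{t^+})-\ell(w)\rangle+\tfrac\kappa b\langle w_{t^+}-v',w_{t^+}-w\rangle\\
&\qquad+(\phi+r_1)(w_{t^+})-(\phi+r_1)(w)\Big)\\
&\qquad\le\tfrac\kappa2\big(\|w_t-w\|^2-\|w_{t^+}-w\|^2-\|w_{t^+}-w_t\|^2\big).
\end{aligned}
$$
Adding the last two inequalities and summing over the steps proves the lemma. ∎

### B.2. Proof of Lemma 3.4

Consider the block $(t-a,t]$, and write $m=m_t^a$. The vector $\xi$ used in this block satisfies
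$$
a\xi=tG(\bar w_t)-(t-a)G(\bar w_{t-a})-\kappa d_t .
$$
By Jensen's inequality and $v_t=m-d_t$, the block contributes at least
$$
\begin{aligned}
\langle a\xi+\kappa(m-v_{t-a}),m-w\rangle={}&\langle tG(\bar w_t)-(t-a)G(\bar w_{t-a}),m-w\rangle\\
&+\kappa\langle v_t-v_{t-a},m-w\rangle .
\end{aligned}\tag{B.1}
$$
We have $a(m-w)=t(\bar w_t-w)-(t-a)(\bar w_{t-a}-w)$. Apply (2.3) with $\alpha=t$ and $\beta=t-a$, and use monotonicity between $\bar w_t$ and $\bar w_{t-a}$. The first term on the right of (B.1) is then at least
$$
t\langle G(\bar w_t),\bar w_t-w\rangle-(t-a)\langle G(\bar w_{t-a}),\bar w_{t-a}-w\rangle .
$$
The second term equals
$$
\tfrac\kappa2\big(\|v_t-w\|^2-\|v_{t-a}-w\|^2+\|m-v_{t-a}\|^2-\|d_t\|^2\big).
$$
By (2.2) and (2.1),
$$
\|d_t\|\le\tfrac12\|m-m^a_{t-a}\|\le\tfrac12\big(\|m-v_{t-a}\|+\|d_{t-a}\|\big).
$$
It follows that $\|m-v_{t-a}\|^2-\|d_t\|^2\ge\|d_t\|^2-\|d_{t-a}\|^2$. Summing over the blocks, with $v_1=w_1$ and $d_1=0$, proves the lemma. ∎

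### B.3. Proof of Lemma 3.5

Consider the block $(t-b,t]$, with linearization $\ell$, mean $m=m_t^b$ and anchor $v'=m^b_{t-b}$. Put $\omega_t=t\big(q(\bar w_t)-\ell(\bar w_t)\big)$. By (2.2) and (2.1),
$$
\|\omega_t\|\le\frac{L_2b^2}{2t}\|m-v'\|^2\le\frac\kappa4\|m-v'\|^2 .
$$
Since $\ell$ is affine and $\ell\le q$,
$$
b\,\ell(m)=t\ell(\bar w_t)-(t-b)\ell(\bar w_{t-b})\ge tq(\bar w_t)-(t-b)q(\bar w_{t-b})-\omega_t. \tag{B.2}
$$
Summing (B.2) over the blocks gives (3.4).

For (3.5), we bound the four parts of $Q_t$. All sums below run over $1<t\le T$:
$$
\begin{aligned}
\tau\sum\big(\psi(z_t)-\psi(z)\big)&\ge T\big(\psi(\bar z_T)-\psi(z)\big)-\big(\psi(z_1)-\psi(z)\big),\\
\tau\sum\langle\lambda,\ell_t(w_t)\rangle&\ge\langle\lambda,Tq(\bar w_T)-q(w_1)\rangle-\tfrac\kappa4\Sigma_T,\\
-\tau\sum\langle\lambda_t,\ell_t(w)\rangle&\ge-\langle T\bar\lambda_T-\lambda_1,q(w)\rangle,\\
\tau\sum\tfrac\kappa b\langle w_t-v',w_t-w\rangle&\ge\tfrac\kappa2\Sigma_T-\tfrac\kappa2\|w_1-w\|^2 .
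\end{aligned}
$$
The first bound is Jensen's inequality. The second uses (B.2), $\lambda\ge0$ and $\|\lambda\|\le1$. The third uses $\lambda_t\ge0$ and $\ell_t\le q$. For the fourth, Jensen's inequality shows that each block contributes at least
$$
\kappa\langle m-v',m-w\rangle=\tfrac\kappa2\big(\|m-w\|^2-\|v'-w\|^2+\|m-v'\|^2\big),
$$
and the first two terms telescope. Adding the four bounds gives (3.5). ∎

## Appendix C. Proof of Lemma 3.9

Let $\mathbf v_0=\beta/\|\beta\|$. We construct orthonormal families $\mathbf u_1,\dots,\mathbf u_{N+1}$ and $\mathbf v_0,\dots,\mathbf v_N$. With $\mathbf v_{N+1}=0$, set
$$
A=\frac12\sum_{j=1}^{N+1}(\mathbf v_{j-1}-\mathbf v_j)\mathbf u_j^\top .
$$
We may assume that exactly $N$ queries are made. On receiving the $j$th query $(x_j,y_j)$, choose $\mathbf u_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier $\mathbf u_i$. Choose $\mathbf v_j$ orthogonal to $y_1,\dots,y_j$ and to the earlier $\mathbf v_i$. Later vectors are also orthogonal to this query, so the answer depends only on vectors already chosen.

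Finally, choose $\mathbf u_{N+1}$ orthogonal to all $x_j$, to the earlier $\mathbf u_j$ and to $\hat x$. Dimension $2N+2$ permits all these choices.

We have $\|A\|\le1$, and the unit vector $(N+1)^{-1/2}\sum_j\mathbf u_j$ solves $Ax=\beta$. The coordinates of $A\hat x-\beta$ along $\mathbf v_0,\dots,\mathbf v_N$ sum to
$$
\tfrac12\langle\mathbf u_{N+1},\hat x\rangle-\|\beta\|=-\|\beta\| .
$$
By the Cauchy–Schwarz inequality, $\|A\hat x-\beta\|\ge\|\beta\|/\sqrt{N+1}=1/(2(N+1))$. ∎
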